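# A SHORT CONVERGENCE PROOF FOR ASYNCHRONOUS MULTISPLITTING RELAXATION METHODS FOR LINEAR COMPLEMENTARITY PROBLEMS WITH $H_+$-MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bai and Huang proved that their asynchronous multisplitting relaxation method for the linear complementarity problem converges when the system matrix $M$ is an $H_+$-matrix, the splittings are $H_+$-compatible and retain the diagonal $D$ of $M$, and the relaxation factor lies in $(0,\,2/(1+\rho(D^{-1}|M-D|)))$. A short proof of this theorem is given under the same hypotheses. One Lipschitz inequality yields the unique solvability of the problem and its subproblems, together with the error bound for each processor. One limit superior then handles the delays and the overlap. The same two steps give the convergence theorems for the AOR and block multi-parameter variants under their original hypotheses.

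*Key words:* Linear complementarity problem, Matrix multisplitting, Asynchronous iteration, $H_+$-matrix, Weighted maximum norm.

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(M,q)$ asks for a vector $z$ with

$$z\ge 0,\qquad Mz+q\ge 0,\qquad z^T(Mz+q)=0.$$

Its theory and the classical splitting methods are treated in Cottle, Pang and Stone [8]. The multisplitting technique of O'Leary and White [14] was applied to it by Machida, Fukushima and Ibaraki [12], Bai and Evans [3] and Bai [2], and asynchronous versions are surveyed in [4]. Bai and Huang [5] studied a relaxed asynchronous method which allows overlapping weights, unbounded delays, and splittings that change at every step. Their main result [5, Theorem 1], restated as Theorem 1 below, gives its convergence for $H_+$-matrices under conditions on the splittings and the relaxation factor.

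The proof in [5] quotes a solvability theorem and then has three stages. A componentwise error bound, of the kind found in [8, Section 5.3] and [2], is verified in four cases. It is turned into a contraction estimate by inverting comparison matrices and applying the Perron–Frobenius theorem to a perturbed Jacobi matrix. Finally, time is divided into epochs, and an induction is carried out with the help of two lemmas on projectors built from the weights. The later analysis of a related nonstationary method by Liu and Li [11] avoids the Perron vector, but keeps the four cases, the inverses and the epochs.

In this paper, these stages are replaced by two short lemmas. In Lemma 1, a subproblem is written as $x=\Phi(x,y)$, where $y$ is the delayed iterate and $\Phi$ is a contraction in both arguments jointly. Solvability and the error bound both follow from this one inequality, without separating complementarity cases or inverting a splitting matrix. In Lemma 2, the limit superior $\ell$ of the errors is shown to satisfy $\ell\le\theta\ell$ with $\theta<1$, so that no epochs or projectors are needed. The only results we quote are Banach's fixed-point theorem and the convergence of $\sum_m A^m$ when $\rho(A)<1$.

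The tools themselves are classical. The projection form of the problem and the nonexpansiveness of the positive part were used for relaxation methods by Mangasarian [13] and Ahn [1]. Weighted maximum norms have served in asynchronous iteration since Chazan and Miranker [7]; see [6], [9] and [10]. The weight vector (4) appears, for example, in Vigna [16, Theorem 2]. The last step of Lemma 1 is the familiar argument for the Gauss–Seidel method under diagonal dominance. Lemma 2 is a deterministic relative of the contraction theorem of Tsitsiklis [15], whose proof uses a recursion like (8) inside an induction over shrinking bounds. Our contribution is the arrangement of these ideas into a short and complete proof, which relies on no general theorem about complementarity problems or asynchronous iterations.

## 2. Descriptions of the Methods

All methods in this paper are taken from [5]. Absolute values, inequalities and the positive part $x_+=\max\{x,0\}$ are understood entrywise. We write $N_0=\{0,1,2,\dots\}$, $D=\operatorname{diag}(M)$ and $B=M-D$.

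Let $E_1,\dots,E_\alpha$ be nonnegative diagonal matrices with $\sum_iE_i=I$. At step $p\in N_0$, the processors in a nonempty set $J(p)\subseteq\{1,\dots,\alpha\}$ are active, and processor $i$ works from the iterate with index $s_i(p)\in N_0$. We assume throughout that, for each $i$,

- (A1) $i\in J(p)$ for infinitely many $p$;
- (A2) $s_i(p)\le p$ for all $p$;
- (A3) $s_i(p)\to\infty$ as $p\to\infty$.

Each method starts from an arbitrary $z^0\in\mathbb R^n$ and has the form

$$z^{p+1}=\sum_{i\in J(p)}E_iz^{i,p}+\sum_{i\notin J(p)}E_iz^p. \tag{1}$$

The methods differ in the local vectors $z^{i,p}$.

**Method 2.1.** (Asynchronous multisplitting relaxation) *Let $M=B_{i,p}+C_{i,p}$ for all $i$ and $p$. In (1), take*

$$z^{i,p}=\beta\widehat z^{\,i,p}+(1-\beta)z^{s_i(p)},$$

*where $\widehat z^{\,i,p}$ solves LCP$(B_{i,p},\,C_{i,p}z^{s_i(p)}+q)$.*

For the explicit variant, let $D$ have positive diagonal entries and let $N$ be strictly triangular. The projected accelerated overrelaxation (AOR) sweep $x=S(N,\gamma,\omega;y)$ is obtained, one component after another, from

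$$x=\Big(y-D^{-1}\big(\gamma N(x-y)+\omega(My+q)\big)\Big)_+. \tag{2}$$

**Method 2.2.** (Asynchronous multisplitting AOR) *Let $M=D+L_{i,p}+W_{i,p}$ with $L_{i,p}$ strictly lower triangular. In (1), take*

$$z^{i,p}=S(L_{i,p},\gamma,\omega;z^{s_i(p)}).$$

## 3. Preliminaries

The comparison matrix $\langle A\rangle$ of $A=(a_{kj})$ has diagonal entries $|a_{kk}|$ and off-diagonal entries $-|a_{kj}|$. The matrix $A$ is an $H_+$-matrix if its diagonal entries are positive and $\langle A\rangle$ has a nonnegative inverse. A splitting $A=F+G$ is $H_+$-compatible if $F$ is an $H_+$-matrix and $\langle A\rangle=\langle F\rangle-|G|$.

If $\Omega$ is a positive diagonal matrix, then $x-(x-\Omega w)_+=\min\{x,\Omega w\}$. Hence

$$x\ge0,\quad w\ge0,\quad x^Tw=0\qquad\Longleftrightarrow\qquad x=(x-\Omega w)_+. \tag{3}$$

Let $M$ be an $H_+$-matrix and let $\rho=\rho(D^{-1}|B|)$ be the spectral radius of $D^{-1}|B|$. Then $\rho<1$. Indeed, $D^{-1}|B|x=\lambda x$ with $|\lambda|\ge1$ gives $\langle M\rangle|x|\le0$, and multiplication by $\langle M\rangle^{-1}\ge0$ gives $x=0$.

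For $r\in(\rho,1)$ and $e=(1,\dots,1)^T$, put

$$u=\sum_{m=0}^\infty\big(r^{-1}D^{-1}|B|\big)^me\ \ge\ e,\qquad\text{so that}\qquad D^{-1}|B|u=r(u-e)\le ru. \tag{4}$$

We use the norm $\|x\|=\max_k|x_k|/u_k$. Thus $\|x\|\le R$ means $|x|\le Ru$. We also note that

$$|1-t|+tr<1\qquad\text{for }0<t<\frac2{1+r}. \tag{5}$$

The first lemma concerns a single processor.

**Lemma 1.** *Let $\Phi(x,y)=(Px+Qy+c)_+$, where $c\in\mathbb R^n$ and $P,Q\in\mathbb R^{n\times n}$ satisfy $(|P|+|Q|)u\le\kappa u$ with $0\le\kappa<1$. Then $z=\Phi(z,z)$ has a unique solution $z^*$. For each $y\in\mathbb R^n$, the equation $x=\Phi(x,y)$ has a unique solution $x$, and*

$$\|x-z^*\|\le\kappa\|y-z^*\|.$$

*Proof.* Since $|a_+-b_+|\le|a-b|$, we have $|\Phi(x,y)-\Phi(x',y')|\le|P||x-x'|+|Q||y-y'|$. Therefore

$$\|\Phi(x,y)-\Phi(x',y')\|\le\kappa\max\{\|x-x'\|,\|y-y'\|\}. \tag{6}$$

So $z\mapsto\Phi(z,z)$ and $x\mapsto\Phi(x,y)$ are contractions of $\mathbb R^n$, and each has a unique fixed point. For these fixed points, (6) reads

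$$\|x-z^*\|\le\kappa\max\{\|x-z^*\|,\|y-z^*\|\}.$$

As $\kappa<1$, the first entry of the maximum cannot exceed the second, and the bound follows. $\square$

The second lemma combines the processors.

**Lemma 2.** *Let $\{z^p\}$ satisfy (1), with (A1)–(A3). Suppose that, for some $z^*\in\mathbb R^n$ and $0\le\theta<1$,*

$$\|z^{i,p}-z^*\|\le\theta\|z^{s_i(p)}-z^*\|\qquad(i\in J(p),\ p\in N_0). \tag{7}$$

*Then $z^p\to z^*$.*

*Proof.* Put $\varepsilon^p=|z^p-z^*|$ and $G_p=\sum_{i\notin J(p)}E_i$, a diagonal matrix with $0\le G_p\le I$. Whenever $\|\varepsilon^{s_i(p)}\|\le R$ for all $i$, (1) and (7) give $\varepsilon^{p+1}\le\theta R(I-G_p)u+G_p\varepsilon^p$, that is,

$$\varepsilon^{p+1}-\theta Ru\le G_p(\varepsilon^p-\theta Ru). \tag{8}$$

First take $R=\|\varepsilon^0\|$. If $\varepsilon^0,\dots,\varepsilon^p\le Ru$, then (8) applies by (A2), and its right side is at most $(1-\theta)Ru$. Hence $\varepsilon^{p+1}\le Ru$. It follows that $\ell=\limsup_p\|\varepsilon^p\|$ is finite.

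Now take any $R>\ell$. By (A3), inequality (8) holds for all $p$ from some $p_0$ on, and so

$$\varepsilon^{p+1}-\theta Ru\le G_pG_{p-1}\cdots G_{p_0}(\varepsilon^{p_0}-\theta Ru),\qquad p\ge p_0. \tag{9}$$

For each $k$, some $i$ has $[E_i]_{kk}\ge1/\alpha$. By (A1), $[G_p]_{kk}\le1-1/\alpha$ for infinitely many $p$. Thus the product in (9) tends to zero, which gives $\ell\le\theta R$. Letting $R\downarrow\ell$, we get $\ell\le\theta\ell$, and hence $\ell=0$. $\square$

## 4. Convergence Theories

We begin with the main theorem.

**Theorem 1.** ([5, Theorem 1]) *Let $M$ be an $H_+$-matrix. For all $i$ and $p$, let $M=B_{i,p}+C_{i,p}$ be an $H_+$-compatible splitting with $\operatorname{diag}(B_{i,p})=D$. If*

$$0<\beta<\frac{2}{1+\rho(D^{-1}|B|)},$$

*then LCP$(M,q)$ has a unique solution $z^*$, Method 2.1 is well defined, and its iterates converge to $z^*$ for every $z^0\in\mathbb R^n$.*

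*Proof.* Choose $r\in(\rho,1)$ with $\beta<2/(1+r)$, and take $u$ from (4). For given $i$ and $p$, set

$$\Phi(x,y)=\big(x-D^{-1}(B_{i,p}x+C_{i,p}y+q)\big)_+.$$

By (3), $z=\Phi(z,z)$ says that $z$ solves LCP$(M,q)$, and $x=\Phi(x,y)$ says that $x$ solves LCP$(B_{i,p},C_{i,p}y+q)$.

In the notation of Lemma 1, $P=D^{-1}(D-B_{i,p})$ and $Q=-D^{-1}C_{i,p}$. Since $\operatorname{diag}(B_{i,p})=D$, compatibility gives $|D-B_{i,p}|+|C_{i,p}|=|B|$. Hence

$$(|P|+|Q|)u=D^{-1}|B|u\le ru.$$

By Lemma 1, LCP$(M,q)$ has a unique solution $z^*$, each subproblem has a unique solution, and $\|\widehat z^{\,i,p}-z^*\|\le r\|z^{s_i(p)}-z^*\|$. Consequently,

$$\|z^{i,p}-z^*\|\le(|1-\beta|+\beta r)\,\|z^{s_i(p)}-z^*\|.$$

The norm and the factor are independent of $i$ and $p$, and the factor is less than one by (5). Lemma 2 gives $z^p\to z^*$. $\square$

The AOR method needs only a different choice of $\Phi$.

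**Theorem 2.** ([5, Theorem 2]) *Let $M$ be an $H_+$-matrix, and let $|L_{i,p}|+|W_{i,p}|=|B|$ for all $i$ and $p$. If*

$$0\le\gamma\le\omega,\qquad 0<\omega<\frac2{1+\rho(D^{-1}|B|)},$$

*then Method 2.2 converges to the unique solution of LCP$(M,q)$ for every $z^0\in\mathbb R^n$.*

*Proof.* Choose $r\in(\rho,1)$ with $\omega<2/(1+r)$. Let $N$ be any strictly triangular matrix with $|N|+|B-N|\le|B|$, and let $\Phi(x,y)$ be the right side of (2). By (3) with $\Omega=\omega D^{-1}$, the equation $z=\Phi(z,z)$ is equivalent to LCP$(M,q)$. Here

$$P=-\gamma D^{-1}N,\qquad Q=(1-\omega)I-D^{-1}\big((\omega-\gamma)N+\omega(B-N)\big),$$

so $|P|+|Q|\le|1-\omega|I+\omega D^{-1}|B|$. By (4) and (5), Lemma 1 applies with $\kappa=|1-\omega|+\omega r<1$, and

$$\|S(N,\gamma,\omega;y)-z^*\|\le(|1-\omega|+\omega r)\,\|y-z^*\|. \tag{10}$$

Take $N=L_{i,p}$ and $y=z^{s_i(p)}$, and apply Lemma 2. $\square$

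**Remark.** The proof in [5] also provides an error reduction factor per epoch. A bound of this kind can be read off from (9). Suppose that $\|\varepsilon^p\|\le R$ for $p\ge m$, and that $s_i(p)\ge m$ for all $i$ and all $p\ge p_0$. Once every processor has been active at one of the steps $p_0,\dots,p$, we have

$$\|\varepsilon^{p+1}\|\le\big(1-(1-\theta)\mu\big)R,\qquad \mu=\min_k\max_i\,[E_i]_{kk}.$$

The factor in [5, (9)] has the same form, with $\mu$ replaced by the smallest positive weight, which is at most $\mu$.

## 5. Block and Multi-Parameter Variants

Let $J_1,\dots,J_\alpha$ be nonempty sets covering $\{1,\dots,n\}$, with $[E_i]_{kk}=0$ for $k\notin J_i$. Write

$$M=D+L_{i,p}+U_{i,p}+W_{i,p},$$

where $L_{i,p}$ is strictly lower triangular, $U_{i,p}$ is strictly upper triangular, and both vanish outside $J_i\times J_i$. We state the two-sweep method in the form given by its splittings in [5, (16)–(17)], so that the second sweep runs backward.

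**Method 5.1.** *In (1), take*

$$\overline z^{\,i,p}=S(L_{i,p},\gamma_1,\omega_1;z^{s_i(p)}),\qquad z^{i,p}=S(U_{i,p},\gamma_2,\omega_2;\overline z^{\,i,p}).$$

**Theorem 3.** ([5, Theorem 3]) *Let $M$ be an $H_+$-matrix, and let $|L_{i,p}|+|U_{i,p}|+|W_{i,p}|=|B|$ for all $i$ and $p$. If*

$$0\le\gamma_j\le\omega_j,\qquad0<\omega_j<\frac2{1+\rho(D^{-1}|B|)},\qquad j=1,2,$$

*then Method 5.1 converges to the unique solution of LCP$(M,q)$ for every $z^0\in\mathbb R^n$.*

*Proof.* Choose $r\in(\rho,1)$ with $\omega_1,\omega_2<2/(1+r)$, and put $\theta_j=|1-\omega_j|+\omega_jr<1$. Both $N=L_{i,p}$ and $N=U_{i,p}$ satisfy $|N|+|B-N|\le|B|$. Two applications of (10) give (7) with $\theta=\theta_1\theta_2$, and Lemma 2 finishes the proof. $\square$

The conclusion also holds if processor $i$ sweeps only through $J_i$ and leaves the other components unchanged. The first sweep then does not increase the norm of the error. The second may be treated as a full sweep, because $E_i$ discards the components outside $J_i$. Thus (7) holds with $\theta=\theta_2$.
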